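# An Exponential Lower Bound for the Cyclic Minimum-Volume Enclosing Simplex Algorithm on Pure-Pixel Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum-volume enclosing simplex (MVES) algorithm of Chan, Chi, Huang, and Ma unmixes hyperspectral data by cycling through linear programs (LPs). Each cycle takes polynomial time, and the underlying criterion identifies the $N$ endmembers when pure pixels exist. We prove that these guarantees do not extend to the total running time. For large $N$ and every noiseless data set with pure pixels, there is an open set of initial simplices from which the algorithm runs for $2^{\Omega(N)}$ cycles, in exact arithmetic and with an exponentially small stopping tolerance. For a small tolerance $\varepsilon$, $O(\log(1/\varepsilon))$ endmembers suffice to force $1/\varepsilon$ cycles, up to logarithmic factors. Predicting the iterates is PSPACE-hard. We also show that the two LPs compared at each step always tie. If a fair coin resolves the tie and the solver returns vertex solutions, then on the same data the endmembers are recovered exactly within $O(N^2\log N)$ cycles, with high probability and from every initial simplex. This bound is tight for the randomized method up to the logarithm.**

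***Index Terms*—Coalescing random walks, hyperspectral unmixing, iteration complexity, linear programming, minimum-volume enclosing simplex.**

## I. Introduction

Craig's criterion [2] estimates the endmembers of a hyperspectral scene by the vertices of a smallest simplex containing the pixels. Chan *et al.* [1] recast it as determinant maximization over a polytope, and proposed to update one matrix row at a time by linear programming. They proved that the criterion is exact when pure pixels exist, and gave a polynomial bound on the cost of one cycle of updates. They did not bound the number of cycles.

Later theory has concentrated on the global optimum. Identifiability without pure pixels was established in [3], [4], and robustness to noise of a relaxed criterion in [5]. Finding the optimum is NP-hard for general data [6]. This hardness does not concern pure-pixel data, which greedy methods unmix in polynomial time [7]. Nor does it say how long a local method runs before stopping. We know of no published superpolynomial lower bound for the algorithm of [1] on such data.

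In this paper, we prove an exponential one. It holds even if the data consist of the $N$ endmembers alone, so that every LP is an optimization over a box. The result assumes exact arithmetic, a sufficiently small tolerance, and a worst-case initialization. It survives small perturbations of that initialization, and does not depend on which optimal solutions the LP solver returns. We then show that one random bit per update gives exact recovery from pure-pixel data in polynomially many cycles, with high probability.

The closest precedents are the exponential examples for the simplex method [8], $k$-means [9], and Wolfe's algorithm [10], and the PSPACE-hardness of predicting the simplex method [11]. Those constructions encode their difficulty in the input. Here all pure-pixel instances with a given $N$ are equivalent, so a computation must be stored in the iterate, which the algorithm keeps rewriting. We borrow two ideas from the theory of local search: a counter can supply the objective gain that drives a computation [12], and copies of a circuit can take turns reading one another [13]. The randomized analysis uses the standard meeting-time argument for coalescing walks [14].

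Section II specifies the algorithm, and Section III describes its updates. Section IV proves the lower bound. Section V analyzes the randomized variant, and Section VI concludes.

We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the all-one vector, and $\succeq$ for componentwise inequality. All constants in $O(\cdot)$ are absolute.

## II. Problem Statement and Assumptions

The pixels are $\mathbf x[n]=\mathbf A\mathbf s[n]$, $n=1,\ldots,L$, where the $N\ge3$ columns of $\mathbf A$ are the endmembers. We adopt the assumptions of [1]:

A1) $\mathbf s[n]\succeq\mathbf 0$ for all $n$.

A2) $\mathbf 1^T\mathbf s[n]=1$ for all $n$.

A3) $\mathbf A$ has full column rank.

A4) Each of $\mathbf e_1,\ldots,\mathbf e_N$ occurs among the $\mathbf s[n]$.

Dimension reduction gives $\tilde{\mathbf x}[n]=\sum_js_j[n]\boldsymbol\alpha_j$, with affinely independent $\boldsymbol\alpha_j\in\mathbb R^{N-1}$. The MVES problem is

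$$
\max_{\mathbf H,\mathbf g}\ |\det\mathbf H|\quad\text{s.t.}\quad
\mathbf H\tilde{\mathbf x}[n]-\mathbf g\succeq\mathbf 0,\quad
\mathbf 1^T(\mathbf H\tilde{\mathbf x}[n]-\mathbf g)\le1\quad\forall n.\tag{1}
$$

The algorithm [1, Table I] starts from a feasible point, which we take to have $\det\mathbf H\ne0$. *Step* $i$ computes the maximum $p^\star$ and the minimum $q^\star$ of $\det\mathbf H$ over the feasible values of row $i$ of $[\mathbf H,\mathbf g]$, with the other rows fixed. It adopts the maximizer if $|p^\star|>|q^\star|$, and the minimizer otherwise.

A *cycle* consists of steps $1,\ldots,N-1$. The algorithm stops when a cycle changes $|\det\mathbf H|$ by a relative amount less than $\varepsilon$. Arithmetic is exact throughout.

## III. Some Basic Properties of the Updates

Define

$$
\boldsymbol\Theta=
\begin{bmatrix}\mathbf H&-\mathbf g\\-\mathbf 1^T\mathbf H&1+\mathbf 1^T\mathbf g\end{bmatrix}
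\begin{bmatrix}\boldsymbol\alpha_1&\cdots&\boldsymbol\alpha_N\\1&\cdots&1\end{bmatrix}.
$$

Column $j$ contains the estimated abundances of the $j$th pure pixel. Under A1)–A4), this is an affine bijection from the feasible set of (1) onto the nonnegative matrices with unit column sums. The first factor has determinant $\det\mathbf H$. The volumes $V$ and $V^\star$ of the current and true simplices satisfy $V/V^\star=1/|\det\boldsymbol\Theta|$.

Step $i$ redistributes each sum $\Theta_{ij}+\Theta_{Nj}$ between rows $i$ and $N$. Its feasible set is therefore a box.

**Lemma 1. (The Two LPs Tie):** At every step, $p^\star=-q^\star$.

*Proof:* Exchanging rows $i$ and $N$ of $\boldsymbol\Theta$ preserves the feasible set of the step and negates the determinant. ■

Thus the algorithm always adopts the minimizer. Let $\phi_j$ be row $j$ of $\boldsymbol\Theta^{-1}$, and define the *margin*

$$\Delta_j(i)=\phi_j(i)-\phi_j(N).$$

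**Lemma 2. (Update Rule):** Suppose $\det\mathbf H<0$. Step $i$ places all of $\Theta_{ij}+\Theta_{Nj}$ in row $i$ if $\Delta_j(i)>0$, and in row $N$ if $\Delta_j(i)<0$. If $w_j$ is the change in $\Theta_{ij}$, the determinant is multiplied by $1+\sum_j|w_j\Delta_j(i)|$.

*Proof:* The step maximizes

$$\frac{\det(\boldsymbol\Theta+(\mathbf e_i-\mathbf e_N)\mathbf w^T)}{\det\boldsymbol\Theta}=1+\sum_jw_j\Delta_j(i)$$

subject to $-\Theta_{ij}\le w_j\le\Theta_{Nj}$. ■

This rule, including the determinant ratio, is invariant under positive column scalings and column permutations.

We call a nonzero entry a *token*, and row $N$ the *buffer*. A token can enter the buffer, stay there for several steps, and land in another row. We call this a *flight*. Two tokens of the same column merge if they meet, so a long run must keep them apart.

Since $V\ge V^\star$, a run with initial volume $V_0$ and $\varepsilon>0$ has at most

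$$1+\frac{\ln(V_0/V^\star)}{\ln(1+\varepsilon)}\tag{2}$$

cycles.

## IV. Exponential Lower Bound

**Theorem 1. (Exponentially Many Cycles):** There is a constant $\nu_0$ such that the following holds for all integers $\nu\ge\nu_0$ and $N\ge10^5\nu$, and every data set satisfying A1)–A4). There is a nonempty open set of feasible initial points from which the MVES algorithm does not stop during its first $2^\nu$ cycles, provided that

$$0\le\varepsilon\le\tfrac15\,2^{-\nu}(27\nu)^{-5}.$$

Moreover, $\ln(V_0/V^\star)=O(\nu\log\nu)$, and $V\ge2^\nu V^\star$ throughout these cycles.

Taking $\nu=\lfloor N/10^5\rfloor$ gives the exponential bound. Taking instead the largest $\nu$ allowed by a given small $\varepsilon$ gives $\Omega(\varepsilon^{-1}/\log^5(1/\varepsilon))$ cycles with $N=O(\log(1/\varepsilon))$. On these runs, (2) is tight up to a power of $\log(1/\varepsilon)$. We have not optimized the constants.

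We first prescribe a run in which some *relay columns* exchange tokens with the buffer and evaluate a circuit. We then add *fixed columns* that force the algorithm to follow this run.

### A. The Relay Schedule

Let $G\ge2\nu$, $r=12G+3$, and $\kappa=(r+1)/2$. There are $r$ relay columns, indexed by $0,\ldots,r-1$ modulo $r$. Each has two tokens of value one.

There are $3r$ *slots*, indexed modulo $3r$. Slot $\tau$ belongs to column $\tau\bmod r$. It consists of one row, its *default port*, possibly preceded by a second row, its *bit port*.

Put slot $\tau$ at position $\kappa\tau\bmod3r$ in the row order. This is a bijection, because $\kappa(2-2r)=1-r^2\equiv1\pmod{3r}$. Since $2r\kappa\equiv r$, the three slots $\tau-2r,\tau,\tau-r$ of a column have positions

$$\kappa\tau-r,\qquad\kappa\tau,\qquad\kappa\tau+r\pmod{3r}.\tag{3}$$

Number the algorithm's successive visits to slots by $0,1,2,\ldots$, so that a cycle contains $3r$ visits. The schedule is as follows:

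> Flight $t$ leaves slot $t-2r$ at visit $\kappa t-r$ and lands in slot $t$ at visit $\kappa t$.

Initially, flights $0$ and $1$ are in the buffer, and the other tokens rest on the default ports of slots $2-2r,\ldots,-1$.

During flight $t$, the other token of its column rests in slot $t-r$, which by (3) is not visited. Also, $\kappa(t+1)-r=\kappa(t-1)+1$. Hence flight $t+1$ leaves one visit after flight $t-1$ lands, and before flight $t$ lands. The buffer always holds one or two tokens.

*Handover* $t$ consists of the departure of flight $t+1$ and the landing of flight $t$. A *departure test* concerns column $t+1$ and a port of slot $t+1-2r$. A *landing test* concerns column $t$ and a port of slot $t$. With each test we associate a multiset $\mu$ of $2r$ ports, consisting of:

- two copies of the port being tested;
- two copies of the port occupied by the other column of the handover;
- both occupied ports of each of the remaining $r-2$ columns.

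### B. A Circuit on the Relay

A *gate* outputs one if an affine form $\gamma$ of its inputs is positive, and zero otherwise. A $\nu$-bit number $(z_i)$ is incremented by $2\nu$ gates. With $c_0=1$, the carry $c_{i+1}$ and the new $i$th bit have the forms

$$2z_i+2c_i-3\qquad\text{and}\qquad 2z_i+2c_i-4c_{i+1}-1.$$

Our circuit has $G$ gates. It consists of this incrementer and, optionally, NAND gates $3-2z-2z'$ that update additional state bits. All these forms are odd integers on binary inputs, and lie in $[-9,7]$ on inputs from $[0,2]$.

Put $c=6G$, and split the relay columns into the *halves* $\{0,\ldots,c\}$ and $\{c+1,\ldots,r-1\}$. Make six copies of the circuit, each with its gates in topological order. Assign copies $0,2,4$ to columns $1,3,\ldots,6G-1$, and copies $1,3,5$ to columns $6G+2,6G+4,\ldots,12G$. Copy $b$ reads the outputs of copy $b-1\bmod6$.

A gate column $l$ of copy $b$ has one bit port, in slot $l+r\lfloor b/2\rfloor$. There are no other bit ports. No two gate columns are adjacent, and neither half begins or ends with one.

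*Phase* $s\ge0$ consists of the flights $t$ of half $s\bmod2$ with $\lfloor t/r\rfloor=\lfloor s/2\rfloor$. The bit ports available for landing in phase $s$ are those of copy $s\bmod6$.

In the *intended run*, this copy evaluates the circuit on the outputs of phase $s-1$, taken to be zero for $s=0$. A flight lands on a bit port exactly when its gate outputs one. The token stays there until its column flies in phase $s+4$. We use only phases $s\le2^\nu-2$, in which the counter outputs $X_s=s+1$. Set $X_s=0$ for $s<0$.

Let $\mu_l$ be the multiplicity in $\mu$ of the bit port of column $l$. Let $\gamma_l(\mu)$ be the form of gate $l$, evaluated at the multiplicities of its input gates. For $k\notin\{c,r-1\}$, define

$$
d_k(\mu)=\begin{cases}\gamma_k(\mu)+10-5\mu_k,&k\text{ a gate column},\\1,&\text{otherwise}.\end{cases}
$$

Let $S$ be the sum of these functions, and put $d_c=d_{r-1}=-S/2$. If column $l(b,i)$ computes counter bit $i$ in copy $b$, define

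$$Z(\mu)=\sum_{b=0}^5(-1)^b\sum_{i=0}^{\nu-1}2^i\mu_{l(b,i)}.$$

Finally, set

$$D_c=d_c+10rZ,\qquad D_{r-1}=d_{r-1}-10rZ,\qquad D_k=d_k\ \text{ otherwise}.$$

Multiply every constant term in these functions by $|\mu|/(2r)$. This changes nothing at a test, and makes the functions additive: $D_k(\mu)=\sum_{p\in\mu}D_k(p)$. For every multiset with at most two ports per column,

$$\sum_kD_k=\sum_kd_k=0,\qquad\sum_k|d_k|=O(r),\qquad|Z|=O(2^\nu).\tag{4}$$

**Lemma 3. (Signs of the Tests):** Consider a test at handover $t$ of the intended run. If it is the landing test of a bit port whose gate outputs zero, then $D_t(\mu)\le-1$. Otherwise, $D_t(\mu)\ge1$. If $t\equiv c$ or $r-1\pmod r$, then also $|Z(\mu)|\le2$.

*Proof:* First let $t$ belong to a gate column. If $\mu_t=0$, then $D_t\ge-9+10=1$. Otherwise $\mu_t=2$ and $D_t=\gamma_t(\mu)$. This happens in two ways.

The first is the landing test of the bit port, in some phase $s$. The inputs were written in phase $s-1$ or earlier in phase $s$. Their multiplicities equal their values, so $\gamma_t(\mu)$ is an odd integer of the required sign.

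The second is a departure test in phase $s+2$, after the gate has output one in phase $s$. Its inputs are still in place, so again $\gamma_t(\mu)\ge1$.

Next let $t\equiv c$ or $r-1$, so that flight $t$ ends a phase $s$. Then

$$(-1)^sZ(\mu)=X_s+X_{s-2}-X_{s-1}-X_{s-3}\in\{1,2\}.$$

Since $|S(\mu)|\le17r$, we get $D_t\ge10r-17r/2\ge1$. In all remaining cases, $D_t=1$. ■

### C. The Fixed Columns

Put $\delta=2^{-\nu}r^{-5}$. For $\mathbf y=(y_0,\ldots,y_{r-1})$ with zero sum, write $Y_k=y_0+\cdots+y_k$. For a port $p$ of column $l$, define coefficients $u_{p,j}$ by the identity

$$\sum_{j=0}^{r-2}u_{p,j}y_j=y_l+\delta\sum_kD_k(p)Y_k.\tag{5}$$

By (4), $\delta\sum_k|D_k(p)|=O(r^{-4})$. Hence, for large $\nu_0$, we have $\sum_j|u_{p,j}|<\lambda_p$, where $\lambda_p=r$ for the three ports of column $r-1$ and $\lambda_p=2$ otherwise. There are $P\le4r$ ports, so $\sum_p\lambda_p\le11r$.

Choose a power of four $K$ with $400r\le K<1600r$. Take the Kronecker power of order $K$ of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2\mathbf I$. Its columns are orthogonal $\pm1$ vectors, and each row contains each sign at least $(K-\sqrt K)/2$ times. Reserve distinct columns $\chi_0,\ldots,\chi_{r-2}$, and one further column $\chi_p$ for each port.

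After the ports, add *auxiliary rows* $b^+,b^-$ for $b=1,\ldots,K$, and then the buffer. For $\mathbf w\in\mathbb R^K$, define two vectors supported on the auxiliary rows:

- $[\mathbf w]$ is the column with entries $\max\{\pm w_b,0\}$ at $b^\pm$;
- $\langle\mathbf w\rangle$ is the row with entries $\pm w_b$ at $b^\pm$.

Thus $\langle\mathbf v\rangle[\mathbf w]=\mathbf v^T\mathbf w$. The fixed columns are:

F1) $[\chi]$, for each unreserved column $\chi$;

F2) $\displaystyle\mathbf e_p+\frac8K\Big[\sigma\lambda_p\chi_p-\sum_{j=0}^{r-2}u_{p,j}\chi_j\Big]$, for each port $p$ and each $\sigma=\pm1$;

F3) $\mathbf e_{b^+}+\mathbf e_{b^-}$, for each $b$.

Including the relay columns, there are

$$r+(K-r+1-P)+2P+K=P+2K+1$$

columns, which equals the number of rows. For now, $\boldsymbol\Theta$ denotes this unnormalized nonnegative matrix, in any state of the intended run, and $N$ denotes its order.

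Define a row vector $\phi^{\mathbf y,\eta}$ to have value $\eta$ at the buffer and value (5) at each port, and to agree with $\frac18\langle\sum_{j\le r-2}y_j\chi_j\rangle$ on the auxiliary rows. By orthogonality, it annihilates every fixed column.

**Lemma 4. (Inverse and Stability):** The matrix $\boldsymbol\Theta$ is nonsingular, and every token of a fixed column has positive margin. The inverse row of each relay column is $\phi^{\mathbf y,\eta}$, where $(\mathbf y,\eta)$ is within $O(r^{-3})$ in $\ell_1$ norm of the following value.

| Columns in the buffer | Relay column | $\mathbf y$ | $\eta$ |
|---|---|---|---|
| $l$ | $l$ | $\mathbf 0$ | $1$ |
| $l$ | $m\ne l$ | $(\mathbf e_m-\mathbf e_l)/2$ | $1/2$ |
| $l,m$ | $m$ | $(\mathbf e_m-\mathbf e_l)/2$ | $1/2$ |
| $l,m$ | $j\ne l,m$ | $\mathbf e_j/2-(\mathbf e_l+\mathbf e_m)/4$ | $1/4$ |

*Proof:* We construct a row dual to each column, which also proves nonsingularity.

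*Relay columns.* If the $\delta$ term in (5) is omitted, $\phi^{\mathbf y,\eta}$ takes the value $2y_j$ on a resting column $j$, and $y_j+\eta$ on a flying one. The tabulated rows are then exactly dual to the relay columns. With the $\delta$ term, their values on these columns form a matrix $\mathbf I+\mathbf E$, where $\mathbf E$ has entries $O(r^{-4})$. Multiplying by $(\mathbf I+\mathbf E)^{-1}$ gives the dual rows, with the stated error. In particular, every relay column $l$ satisfies

$$\tfrac15\le\phi_l(N)\le\tfrac65,\qquad|\phi_l(b^\pm)|\le\tfrac16,\qquad\phi_l(p)\le\tfrac35.\tag{6}$$

*Type F1.* The dual row is $\langle\chi\rangle/K$, and every token has margin $1/K$.

*Type F2.* Let $\psi=\phi_l$ if relay column $l$ occupies $p$, and $\psi=0$ if no relay column does. The dual row is

$$\tfrac12\mathbf e_p^T+\frac{\sigma}{16\lambda_p}\langle\chi_p\rangle-\tfrac12\psi.\tag{7}$$

Its margin at $p$ is $(1-\psi(p)+\psi(N))/2>0$. The bracketed vector in F2 has the signs of $\sigma\chi_p$. The margin at an auxiliary row $i$ carrying a token is therefore

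$$\frac1{16\lambda_p}+\frac{\psi(N)-\psi(i)}2,$$

which is positive by (6).

*Type F3.* The dual row is $\mathbf e_{b^+}^T-\sum_j\Theta_{b^+j}\phi_j$, where the sum runs over types F1 and F2. For these columns, $\phi_j(b^-)=-\phi_j(b^+)$. Hence the margin at $b^-$ is

$$\sum_j\Theta_{b^+j}\big(\phi_j(b^+)+\phi_j(N)\big).$$

At least $(K-\sqrt K)/2-5r$ columns of type F1 contribute $1/K$ each, and the others contribute zero. For each port, exactly one column of type F2 has a token at $b^+$. Its value is at most $16\lambda_p/K$, and its factor in parentheses is at least $-1$ by (6) and (7). The margin is thus at least

$$\frac12-\frac1{2\sqrt K}-\frac{181r}K>0.$$

By uniqueness of the inverse, the same dual row is obtained with $b^+$ and $b^-$ exchanged. This gives the same bound at $b^+$. ■

### D. The Margins at a Handover

The tabulated values give margin zero at every test. The tests are therefore decided by the $\delta$ term.

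**Lemma 5. (Tests Determine Margins):** At a test of handover $t$, the margin of the tested column at the tested port is

$$\pm\frac\delta4\big(D_t(\mu)+O(r^{-2})\big),$$

with the plus sign for landing and the minus sign for departure.

*Proof:* Let $m$ and $p$ be the tested column and port, and write $\phi_m=\phi^{\mathbf y,\eta}$. The other column of the handover is $\mathbf e_q+\mathbf e_N$ for some port $q$. The row $\phi_m$ annihilates it and the remaining $r-2$ relay columns. Summing $\phi_m$ over $\mu$ therefore gives $2\phi_m(p)-2\eta$.

On the other hand, $\mu$ has two ports from each column, and $\mathbf y$ has zero sum. By (5),

$$2\Delta_m(p)=\delta\sum_kD_k(\mu)Y_k.\tag{8}$$

By Lemma 4, the vector $(Y_k)$ equals $\pm\mathbf e_t/2$ plus a constant vector, with entrywise error $O(r^{-3})$. The constant vector contributes nothing, by (4). If $t\equiv c$ or $r-1$, Lemma 3 gives $\sum_k|D_k(\mu)|=O(r)$, and the claim follows.

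Otherwise $d_t=D_t$. Since $Y_{r-1}=0$, the sum in (8) equals

$$\pm\tfrac12D_t(\mu)+O(r^{-2})+10rZ(\mu)Y_c.$$

Here columns $t$ and $t+1$ lie in the same half. The columns of the opposite half are resting and are annihilated by $\phi_m$. Summing (5) over the multiset $\mu'$ of their occupied ports gives

$$0=\pm2Y_c+10\delta rZ(\mu')Y_c+\delta\sum_kd_k(\mu')Y_k.$$

By (4), $Y_c=O(\delta r)$. Thus $10rZ(\mu)Y_c=O(r^22^\nu\delta)=O(r^{-3})$. ■

### E. Proof of the Lower Bound

*Proof of Theorem 1:* We show by induction on the steps that the rule of Lemma 2 produces the intended run. Fixed tokens never move, by Lemma 4. No relay token lands on an auxiliary row, by (6). It remains to consider ports.

When one token is flying, its margin at every port is $-1+O(r^{-3})$, so it stays in the buffer. The only occupied port visited in this state is the next departure port.

When two tokens are flying, every resting relay token that is visited belongs to a third column. Its margin is $1/4+O(r^{-3})$, so it stays. A flying token has margin at most $-1/2+O(r^{-3})$ at the ports of other columns. By (3), it meets ports of its own column only in its departure and landing slots.

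All remaining decisions are tests, and Lemmas 3 and 5 give them the intended outcomes. In particular, a token leaving a bit port passes over the default port of that slot. This completes the induction. Every relevant margin is nonzero, so every LP solution is unique.

The intended run includes flight $(2^{\nu-1}-1)r$, which lands after $\kappa(2^{\nu-1}-1)/3\ge2^\nu$ cycles. Each cycle contains a landing, and each landing multiplies the determinant by more than $1+\delta/5$. The stopping test therefore fails whenever $\varepsilon\le\delta/5$.

Take $G=2\nu$. Then $r\le27\nu$, and the matrix has order at most $3205r<10^5\nu$. Pad it to the required order with an identity block whose rows precede the buffer. The new tokens have margin one, and flying tokens have negative margin on the new rows. Normalize the columns and, if necessary, exchange two of them so that $\det\mathbf H<0$. By Section III, this gives a feasible initial point with the same run, for any data satisfying A1)–A4).

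The $K$ normalized columns of type F3 have Euclidean norm $2^{-1/2}$. Hadamard's inequality gives $V/V^\star\ge2^{K/2}>2^\nu$. Outside the identity block, the inverse has order $O(r)$, and its entries are polynomially bounded in $r$ by the formulas in Lemma 4. Hence $\ln(V_0/V^\star)=O(r\log r)$.

Finally, consider a feasible initial matrix whose columns are within $\zeta$ of ours in $\ell_1$ norm. The run involves finitely many strict inequalities, all of which persist within distance $\zeta$ when $\zeta$ is small. At step $i$, consider one column.

- If our run has positive mass in rows $i$ and $N$, both runs move their mass there to the same row. The $\ell_1$ distance does not increase.
- If our run has no mass there, any redistribution leaves the distance unchanged.

The two runs therefore stay within $\zeta$, whichever optimal LP solutions are returned. This proves the theorem on a nonempty open set. ■

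**Corollary 1. (Hardness of Prediction):** Given rational pure-pixel data, a rational initial point, indices $i,j$, and an integer $T$ in binary, it is PSPACE-hard to decide whether $\Theta_{ij}>0$ after $T$ cycles with $\varepsilon=0$. This holds even when all LP solutions in these cycles are unique.

*Proof:* Given a NAND circuit $F$ from bit strings to strings of the same length, and an integer $w\ge1$ in binary, deciding the first bit of $F^w(\mathbf 0)$ is PSPACE-hard. Indeed, $F$ can be the transition map of a polynomial-space machine, with its initial configuration encoded by zero and its first bit recording acceptance.

Include $F$ in the circuit of Section IV-B, and take the least $\nu\ge\nu_0$ with $2^\nu\ge w+2$. The construction has polynomial bit size, and the induction above applies for every $G\ge2\nu$.

Let flight $t$ compute the first output of $F$ in phase $w-1$. It lands in cycle $T=\lfloor\kappa t/(3r)\rfloor+1$, and its token then rests for $r^2\ge3r$ visits. Its column therefore occupies the bit port after cycle $T$ exactly when the required bit is one. ■

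## V. Random Resolution of the Tie

By Lemma 1, the maximizer is always as good a choice as the minimizer. Consider the following *randomized MVES algorithm*. At step $i$, compute a vertex solution of the minimization LP. With probability $1/2$, exchange rows $i$ and $N$ of the resulting $\boldsymbol\Theta$, which gives a solution of the maximization LP. Use independent coins, and run for a prescribed number of cycles.

**Theorem 2. (Recovery From Every Initial Simplex):** Assume A1)–A4), and let $0<\beta<1$. From any nonsingular feasible point, the randomized algorithm has recovered the true endmembers exactly after

$$\lceil N^2/4\rceil\,\lceil\log_2(N^3/\beta)\rceil$$

cycles, with probability at least $1-\beta$. From any strictly feasible nonsingular point, the expected number of cycles needed is at least $(N^2-1)/16$.

*Proof:* A vertex solution never splits a token. Number the steps consecutively, and call a token *due* at a step if it lies in the active row or the buffer. A token due at step $s$ is next due at step $s+1$ if it is put in the buffer, and at step $s+N-1$ otherwise. Because of the coin, each outcome has conditional probability $1/2$, whatever the LP solution. Two tokens of one column merge when they are due at the same step.

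Follow two such tokens, and let $d\in\{0,\ldots,N-2\}$ be the gap between their next due times. While $d>0$, processing the earlier token changes the gap to $d-1$ or $N-1-d$, with equal probabilities. Let $J$ be the number of transitions until the gap is zero. The function $f(d)=d(N-d)$ satisfies

$$f(0)=0,\qquad f(d)=1+\tfrac12f(d-1)+\tfrac12f(N-1-d).$$

Hence $\mathbb E J=d(N-d)\le N^2/4$.

Every complete cycle before the merger contains at least two transitions. By Markov's inequality, the tokens merge within $\lceil N^2/4\rceil$ cycles with probability at least $1/2$, from any state. Repeat this estimate and take a union bound over fewer than $N^3$ pairs. With the stated probability, every column then has a single token. Since $|\det\boldsymbol\Theta|$ never decreases, $\boldsymbol\Theta$ is nonsingular. It is therefore a permutation matrix, which means exact recovery.

For the lower bound, a strictly feasible point has a token in every entry. Choose two tokens of one column in rows $1$ and $1+\lfloor N/2\rfloor$. Then $\mathbb E J\ge(N^2-1)/4$, and recovery requires their merger. By Wald's identity, the expected number of transitions that leave a token in the active row is $\mathbb E J/2$. A cycle contains at most two such transitions, one per token. The expected number of cycles is thus at least $\mathbb E J/4$. ■

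## VI. Conclusion

The polynomial cost per cycle of the MVES algorithm cannot be improved to a bound on its total cost that is polynomial in $N$ and $\log(1/\varepsilon)$. In exact arithmetic, suitable initial simplices make it run for exponentially many cycles on every noiseless pure-pixel data set with large $N$. On the same data, random resolution of the tie, with vertex LP solutions, gives exact recovery in $O(N^2\log N)$ cycles with high probability.

The lower bound is a worst-case statement. It does not describe typical initializations, or floating-point implementations in which rounding decides the tie.
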